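# Good elimination orders for generalized variable elimination are hard to find

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized variable elimination (Hansen, 2021) solves influence diagrams under relaxed constraints on elimination order. The design of an ordering heuristic that ensures good performance was left open. We show that no such heuristic exists unless P = NP. Let the cost of an order be the size of its largest potential. For diagrams with $n$ binary variables and any fixed $\varepsilon>0$, it is NP-hard to tell whether some order has cost at most 512 or every order has cost at least $2^{n^{1-\varepsilon}}$. Cost $2^n$ is always achievable. This result concerns the main version of the algorithm, which keeps a set of utility potentials, with vacuous potentials discarded. For every version, we prove NP-hardness of a linear-versus-exponential gap, on diagrams with one unobserved variable, one decision, and some zero probabilities. On such diagrams, heuristics that see only the graph and the sizes of potentials need exponential work unconditionally, even with randomization and backtracking.

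*Keywords:* Influence diagram; Variable elimination; Elimination order; Piecewise-linear potential; Inapproximability

## 1. Introduction

An influence diagram [2] describes a decision problem by a graph of chance, decision and reward nodes. Traditional variable elimination removes all unobserved variables first, and so it may have to tabulate every history of observations. Hansen's *generalized variable elimination* [1] lifts this requirement. It borrows the piecewise-linear value functions used for partially observable Markov decision processes (POMDPs), which let it postpone unobserved variables. With a suitable order, the savings can be exponential.

It remains to find a suitable order. This is the first of the two extensions left for future work in [1, Section 6.3]. The obstacle identified there is that the effect of pruning is hard to predict. The proposed remedy is a dynamic heuristic that watches the sizes of potentials as they are created.

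The two algorithms that are combined in [1] give grounds for optimism. For variable elimination in Bayesian networks, finding a best order is NP-hard, but an order of any fixed width can be found in polynomial time if one exists [4]. Moreover, an order whose cost is polynomial in the optimum can be found in time polynomial in the input and the optimum [5]. For incremental pruning in POMDPs, the partial cross sums never outgrow the final one, in whatever order the observations are processed [6].

In this paper, we show that the combined algorithm admits no comparable guarantee. An order involves two kinds of choice, and each is intractable.

The first choice is *when to eliminate the unobserved variables*. Suppose that it is the only choice, that all $n$ variables are binary, and that all probabilities are positive. For the main algorithm of [1], with vacuous potentials discarded, it is NP-hard to distinguish constant optimal cost from cost $2^{n^{1-\varepsilon}}$ (Theorem 1). Thus, unless P = NP, every deterministic heuristic, static or dynamic, takes superpolynomial time on some diagrams that a good order solves with $O(n)$ arithmetic operations.

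The second choice is *how to order observations that are made at the same time*. Here we need only one unobserved variable and one decision, both multi-valued, and binary observations whose tables contain zeros. All versions of the algorithm coincide on such diagrams. For input size $N$, it is NP-hard to distinguish optimal cost at most $N$ from cost $2^{N^{1/3-\varepsilon}}$ (Theorem 2). The same construction gives an unconditional exponential lower bound for heuristics that only monitor sizes (Theorem 3).

The paper is organized as follows. Section 2 reviews the algorithm. Sections 3 and 4 treat the two kinds of choice. Section 5 discusses related work and the scope of the results.

## 2. Background

### 2.1. Influence diagrams and potentials

We assume totally ordered decisions, perfect recall, and a utility that is a sum of rewards. In all of our diagrams, no chance variable has a decision as a parent.

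An *ordinary* potential is a table over a set of variables, called its domain. A *piecewise-linear* utility potential stores a set $\Gamma_h$ of *linear potentials* for each instantiation $h$ of the observed and decision variables in its domain. Its value is

$$\psi(h,b)=\max_{\gamma\in\Gamma_h}\sum_u b(u)\gamma(u), \tag{1}$$

where $u$ ranges over instantiations of unobserved variables. We allow $b$ to be any nonnegative vector. Each $\Gamma_h$ is pruned to the smallest set that gives the same function. These potentials are called piecewise-linear and concave in [1]. As maxima of linear functions, they are convex in the usual sense.

An ordinary utility potential defines a function (1) with one linear potential per history. For convenience, we let $h$ and $u$ range over all variables not yet eliminated, and a potential ignores those outside its domain. We write $t_+=\max(t,0)$.

### 2.2. Generalized variable elimination

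We follow Algorithm 2 of [1]. It keeps a set of probability potentials and a set of utility potentials, initially the tables of the diagram. A variable $V$ is eliminated as follows.

*Processing probability potentials.* If $V$ is a chance variable, let $\phi_V$ be the product of the probability potentials that mention $V$. They are replaced by $\sum_V\phi_V$, and we set $\phi_{cond}=\phi_V/\sum_V\phi_V$. In our diagrams, no probability potential mentions a decision. The product of all probability potentials is the distribution of the remaining chance variables, and so $\phi_{cond}$ is the conditional distribution of $V$ given the others.

*Processing utility potentials.* A utility potential is *relevant* if $V$ is in its domain. If $V$ is an observed chance variable, a piecewise-linear potential is also relevant when its domain contains an unobserved variable that is d-connected to $V$, given the other remaining observed variables. The relevant potentials, with sum $\psi$, are replaced by one potential $\psi'$:

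$$\psi'(h,b)=\max_v\psi((h,v),b)\qquad\text{if $V$ is a decision,} \tag{2}$$

$$\psi'(h,b)=\sum_v\psi((h,v),b_v),\quad b_v(u)=\phi_{cond}(v|h,u)\,b(u),\qquad\text{if $V$ is observed,} \tag{3}$$

$$\psi'(h,b)=\psi(h,\hat b),\quad \hat b(v,u)=\phi_{cond}(v|h,u)\,b(u),\qquad\text{if $V$ is unobserved.} \tag{4}$$

The domain of $\psi'$ is the union of the domains of $\psi$ and, for a chance variable, $\phi_V$, with $V$ removed. The potential $\psi'$ is piecewise-linear if its domain has an unobserved variable and either $V$ is a decision or some relevant potential was piecewise-linear. Otherwise it is ordinary.

*Vacuous potentials.* As in the worked examples of [1], a probability potential that is identically 1 is discarded. Likewise, no utility potential is created when none is relevant.

*Elimination order.* For our diagrams, an order is *consistent* if it takes the observed and decision variables in reverse temporal order. Observations with no decision between them may be ordered freely. Unobserved variables may be placed anywhere.

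The *carrier* of a reward is the current utility potential into which it has been absorbed. A variable in the domain of a carrier stays there until it is eliminated. Rewards that share a carrier continue to share one.

### 2.3. Cost of an elimination order

As in [1], the *size* of a potential is the number of scalars that represent it.

**Definition 1.** The *cost* of a consistent order is the largest size of a potential held initially or at the end of an elimination step. The least cost of a consistent order is denoted OPT.

A diagram with $n$ binary variables has $\mathrm{OPT}\le 2^n$, since a traditional order creates only tables.

If $f$ is a maximum of finitely many linear functions on the nonnegative orthant, let $\kappa(f)$ be the least number of linear functions that represent it. The following facts are standard. For part (a), see also [6, Eq. (11)].

**Lemma 1.** *(a) $\kappa(f+g)\ge\kappa(f)$. (b) If $f$ and $g$ depend on disjoint sets of coordinates, then $\kappa(f+g)=\kappa(f)\kappa(g)$. (c) Fixing some coordinates at zero does not increase $\kappa$.*

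**Proof.** The number $\kappa$ counts the maximal full-dimensional regions of linearity. The regions of $f+g$ are the full-dimensional intersections of a region of $f$ with a region of $g$. This gives (a) and (b). For (c), restrict each linear function. □

## 3. When to eliminate the unobserved variables

Eliminating an unobserved variable early can help, because it may allow a linear potential to be pruned. It can also hurt, because it may cause two utility potentials to be added. We use the first effect to force the choice of a literal in each clause of a formula, and the second to punish contradictory choices.

### 3.1. Construction

Let $F$ be a CNF formula with $m$ clauses. Each clause has two or three distinct variables, and each variable occurs at most three times. Satisfiability of such formulas is NP-complete [7]. A *conflict* is a pair $c=\{g,g'\}$ of occurrences of complementary literals. Each occurrence belongs to at most two conflicts.

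For a positive integer $M$, we define a diagram $I(F,M)$ whose variables take values in $\{0,1\}$.

*Unobserved variables.* Each clause $i$ has a variable $W_i$. Each literal occurrence $g$ has a *gate* $G_g$ and a variable $X_g$. All of these are uniform and have no parents.

*Observed variables.* Each $W_i$ has $3M$ children $Y_{i,1},\dots,Y_{i,3M}$, called its *tests*. With $p_k$ the $k$th prime,

$$P(Y_{i,k}=1\mid W_i=0)=\frac12,\qquad P(Y_{i,k}=1\mid W_i=1)=\frac{p_k}{p_k+1}.$$

Each conflict $c$ has a uniform variable $O_c$ with no parents. For each $g\in c$, there is a variable $Z_{g,c}$ with parents $X_g$ and $O_c$. It equals 1 with probability $2/3$ if $X_g=O_c$, and with probability $1/3$ otherwise.

*Decisions and rewards.* Clause $i$ has decisions $A_i,B_i,D_i$ and a single reward node

$$R_i=W_i+D_i\Big(2\prod_{g\text{ in clause }i}G_g-1\Big)+A_i\big(B_i(2W_i-1)-2\big). \tag{5}$$

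Each occurrence $g$ has a reward node $L_g=G_gX_g$.

*Temporal order.* We list the observed and decision variables from last to first, which is the order in which they are eliminated.

- **Phase 1.** For $i=1,\dots,m$: the decision $D_i$, then $Y_{i,1},\dots,Y_{i,M}$.
- **Phase 2.** The decisions $B_1,\dots,B_m$. Then, for each conflict $c=\{g,g'\}$ in turn: $Z_{g,c}$, $Z_{g',c}$, $O_c$.
- **Phase 3.** For $i=1,\dots,m$: the decision $A_i$, then $Y_{i,M+1},\dots,Y_{i,3M}$.

Between consecutive observations we insert a dummy decision that has only informational arcs. Eliminating it changes nothing, but it forces the listed order. The only remaining freedom is the placement of the unobserved variables.

The diagram has $n=O(mM)$ variables and can be built in time polynomial in $m$ and $M$.

*Example.* For a clause with two literals, the middle term of (5) offers a bet with payoffs $(-1,-1,-1,1)$ on the four values of the gates. Neither taking nor declining the bet is dominated. If one gate is eliminated first, the payoffs become $(-1,0)$, and the bet is pruned.

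### 3.2. Growth of a potential that contains a bet

The next lemma shows that an unpruned bet is expensive once its carrier is relevant to many tests. This holds even if the tests are independent of the bet, because pruning ranges over all joint beliefs.

**Lemma 2.** *Suppose that a reward of $I(F,M)$ has the form $Df+R'$, possibly after fixing the value of a decision not yet eliminated. Here $D$ is a decision on which neither $R'$ nor any other reward depends, and $f$ is a function of unobserved variables with range $\{-1,1\}$.*

*Consider a point in a run at which $D$ has been eliminated but no variable of $f$ has. Let $\mathbf E$ be the set of observed variables eliminated after $D$ in steps where the carrier of the reward was relevant.*

*(a) The carrier is the sum of a function that is convex in $b$ and*

$$\sum_{e}\Big(\sum_u b(u)\,f(u)\,P(\mathbf E=e\mid h,u)\Big)_+. \tag{6}$$

*(b) Suppose also that $\mathbf E$ includes $M$ tests of some $W_i$, where $W_i$ has not been eliminated and is not a variable of $f$. Then the carrier has more than $2^M$ linear potentials.*

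**Proof.** (a) Operations (3) and (4) act on a sum term by term. Operation (2) leaves alone any term that does not depend on the eliminated decision. All three preserve convexity. We can therefore follow the term $Df$ by itself, and collect everything else in a convex remainder that does not depend on $D$.

Until $D$ is eliminated, the term equals $D\sum_u b(u)f(u)$. Eliminating $D$ gives (6) with $\mathbf E$ empty.

Consider a later step that eliminates a chance variable $V$ and in which the carrier is relevant. If $V$ is observed, (3) preserves the form (6), with $V$ added to $\mathbf E$, because
$$\phi_{cond}(v|h,u)\,P(e|h,v,u)=P(e,v|h,u).$$
If $V$ is unobserved, (4) preserves it, as we see by summing this identity over $v$.

In both cases the remaining variables of $\phi_{cond}$ join the domain. By induction, $P(e|h,u)$ depends only on variables in the domain of the carrier. So it is unchanged by a step in which the carrier is not relevant.

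(b) Fix $h$. Choose $u^+$ with $f=1$ and $W_i=1$, and $u^-$ with $f=-1$ and $W_i=0$. Restrict the carrier to the beliefs that put weight $t$ on $u^+$ and $1-t$ on $u^-$. All probabilities are positive, so the term for $e$ in (6) has a breakpoint at the $t\in(0,1)$ for which
$$\frac{1-t}{t}=\frac{P(e|h,u^+)}{P(e|h,u^-)}.$$

Write $e=(y,e')$, where $y$ lists the outcomes of the $M$ tests, and fix $e'$. Given $W_i$, these tests are independent of each other and of all other variables. Hence the ratio is a positive constant times $\prod_k p_k^{y_k}$, which takes $2^M$ distinct values.

Adding convex functions cannot remove a breakpoint. So the restricted carrier has more than $2^M$ linear pieces. □

### 3.3. Orders of low cost and satisfying assignments

**Lemma 3.** *If $F$ is satisfiable, then $I(F,M)$ has a consistent order of cost at most 512.*

**Proof.** Fix a satisfying assignment and choose one true occurrence in each clause. Eliminate the gates of the chosen occurrences, then carry out the three phases, and then eliminate the other unobserved variables.

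Each chance variable is eliminated when its own table is the only probability potential that mentions it. So every new probability potential is vacuous.

Let $g$ be the chosen occurrence of clause $i$, and let $\Pi$ be the product of the other gates of that clause. After $G_g$ is eliminated, the carrier of $R_i$ is

$$\psi_i=W_i+\tfrac12X_g+D_i(\Pi-1)+A_i\big(B_i(2W_i-1)-2\big).$$

This table, like each initial table, has at most 128 entries.

*Phase 1.* Since $\Pi-1\le0$, eliminating $D_i$ leaves one linear potential per history. Only $\psi_i$ is relevant to a test of $W_i$, and it stays linear.

*Phase 2.* When $Z_{g,c}$ is eliminated, the only unobserved variable d-connected to it is $X_g$. Indeed, a path through $O_c$ is blocked at $O_c$. A path that continues from $X_g$ to another child $Z_{g,c'}$ is blocked at that child if it has been eliminated, and at $O_{c'}$ otherwise.

If $g$ is not chosen, then $X_g$ occurs in no utility potential except the ordinary potential $L_g$, and nothing is relevant. If $g$ is chosen in clause $i$, then only $\psi_i$ is relevant, and it gains $O_c$.

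When $O_c$ is eliminated, its children are gone and it is d-connected to no unobserved variable. At most one occurrence in $c$ is chosen, so at most one utility potential is relevant. Hence the carriers of different clauses are never added.

It remains to bound $\psi_i$ in this phase. It is linear for $A_i=0$. For $A_i=1$ it is a linear function plus (6), with $f=2W_i-1$. Up to a positive factor that does not depend on $u$, we have $P(e|h,u)=\theta^{X_g}$. After zero, one or two children of $X_g$ are eliminated, $\theta$ lies in $\{1\}$, $\{1/2,2\}$ or $\{1/4,1,4\}$, respectively.

Thus (6) is a sum of at most three positive parts, and at most 8 linear potentials are needed per history. There are at most 4 histories, given by $A_i$ and one $O_c$. Each linear potential has at most 16 entries, given by $W_i$, $X_g$ and at most two gates. The size is at most $4\cdot8\cdot16=512$.

*Phase 3.* Expression (6) is at most $\sum_u b(u)$, whereas $A_i=1$ costs $2\sum_u b(u)$. So eliminating $A_i$ leaves a single linear potential. The tests of $W_i$ that follow involve only $\psi_i$, which stays linear.

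Finally, the remaining unobserved variables have only their priors. Eliminating them combines linear potentials within a single clause, over at most six variables. □

**Lemma 4.** *Suppose that a consistent order for $I(F,M)$ has cost less than $2^M$. Then each clause has a gate that is eliminated before Phase 2. Any choice of one such gate per clause contains no conflict, and so yields a satisfying assignment of $F$.*

**Proof.** Eliminating $W_i$ while $M$ or more of its tests remain creates their joint distribution, a table of size at least $2^M$. So $W_i$ is eliminated after $Y_{i,2M}$. From the elimination of $D_i$ through that of $Y_{i,2M}$, the carrier of $R_i$ is therefore piecewise-linear and contains $W_i$. In particular, it is relevant to each of $Y_{i,1},\dots,Y_{i,2M}$.

Suppose that no gate of clause $i$ is eliminated before $Y_{i,M}$. Then Lemma 2(b), with $D=D_i$ and $f=2\prod_gG_g-1$, gives a potential of size more than $2^M$. This proves the first claim.

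Now suppose that chosen occurrences $g$ and $g'$, in clauses $i<j$, form a conflict $c$. Since $G_g$ is eliminated before Phase 2, the rewards $R_i$ and $L_g$ share a carrier throughout that phase.

Let $V$ be whichever of $X_g$ and $Z_{g,c}$ is eliminated first. The table $P(Z_{g,c}|X_g,O_c)$ is a factor of $\phi_V$. The carrier of $L_g$ is relevant in this step:

- If $V=X_g$, then $V$ is in its domain.
- If $V=Z_{g,c}$, then the carrier is piecewise-linear and contains the parent $X_g$ of $V$.

In either case, the carrier of $L_g$ contains $O_c$ afterwards. The same holds for $L_{g'}$. So once $O_c$ is eliminated, $R_i$ and $R_j$ share a carrier.

Consider the moment just after $Y_{i,2M}$ is eliminated. The decision $B_j$ has been eliminated, but $A_j$, $W_j$ and $W_i$ have not. The common carrier was relevant to $Y_{i,M+1},\dots,Y_{i,2M}$. Apply Lemma 2(b) to $R_j$, with $A_j=1$, $D=B_j$ and $f=2W_j-1$. It gives a potential of size more than $2^M$, a contradiction. □

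The proof needs a carrier to be piecewise-linear only at times when it contains an unpruned bet. So it also covers an implementation that converts a potential back to an ordinary one whenever each $\Gamma_h$ is a singleton.

### 3.4. Hardness

**Theorem 1.** *Fix $\varepsilon>0$. For the algorithm of Section 2.2 and diagrams with $n$ binary variables, it is NP-hard to distinguish $\mathrm{OPT}\le512$ from $\mathrm{OPT}\ge2^{n^{1-\varepsilon}}$. This holds even if all probabilities are positive, chance nodes have at most two parents, reward nodes have at most seven, and the order of the observed and decision variables is forced.*

**Proof.** We have $n\le CmM$ for an integer constant $C$. Take $M=(Cm)^{\lceil1/\varepsilon\rceil}$. Then $n\le M^{1+\varepsilon}$, and so $n^{1-\varepsilon}\le M$. Apply Lemmas 3 and 4. □

To cover dynamic heuristics, we make the following definition.

**Definition 2.** A *solver* is a deterministic algorithm that halts only after carrying out generalized variable elimination along some consistent order. It may read the whole diagram, inspect potentials, undo steps, and perform any other computation.

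**Corollary 1.** *Consider the diagrams of Theorem 1 that have $\mathrm{OPT}\le512$.*

*(a) Unless P = NP, no solver runs in polynomial time on all of them.*

*(b) Unless P = NP, no polynomial-time algorithm returns an order of cost less than $2^{n^{1-\varepsilon}}$ for all of them.*

*(c) Under the Exponential Time Hypothesis, no solver runs in time $2^{o(\sqrt n)}$ on all of them.*

**Proof.** For (a) and (c), take $M=m$, so that $n=O(m^2)$. Run the solver on $I(F,M)$ for the claimed time, which is $2^{o(m)}$. If $F$ is satisfiable, the solver finishes. Otherwise it must write a potential of size at least $2^m$, and for large $m$ it does not finish. This decides satisfiability.

For (c), we use that the hypothesis excludes algorithms for 3-SAT that are subexponential in the number of clauses [8]. The reduction to three occurrences per variable [7] has linear size.

For (b), take $M$ as in Theorem 1. If $F$ is satisfiable, Lemma 4 reads a satisfying assignment from the returned order, and the assignment can be checked. □

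In particular, unless P = NP, no solver runs in time $t(\mathrm{OPT})$ times a polynomial in the input length, for any function $t$.

## 4. How to order the observed variables

Theorem 1 depends on the rule that decides which utility potentials are added. We now give a lower bound that is independent of that rule and of the treatment of vacuous potentials.

Consider a diagram with one unobserved variable $X$, one decision $D$, one reward $R(X,D)$, and binary tests that are observed before $D$ and have $X$ as their only parent. We call it a *diagnosis diagram*, and let $N$ be its number of table entries.

There is only one utility potential, so Algorithms 2, 3 and 4 of [1] all compute the same potentials. After $D$ and a set $J$ of tests are eliminated, while $X$ remains, (2) and (3) give

$$\psi_J(b)=\sum_{y\in\{0,1\}^J}\max_d\sum_x b(x)P(y|x)R(x,d). \tag{7}$$

Its size is $\kappa(\psi_J)$ times the number of states of $X$.

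### 4.1. Construction

Let $F$ be any CNF formula with variables $z_1,\dots,z_r$ and $m$ clauses, and let $M$ be even. Below, $i$ ranges over $1,\dots,r$, the indices $j,k$ range over $1,\dots,M$, and $C$ ranges over clauses.

*States.* The variable $X$ is uniform over the *selector* states $s_i$, the *penalty* states $p_{i,k}$, the *win* states $w_{C,j,k}$, and the *loss* states $l_k$.

*Tests.* There is a *release test* $Q_k$ for each $k$. It equals 1 exactly in the states $p_{i,k}$, $w_{C,j,k}$ and $l_k$ with that value of $k$. There is also a *literal test* $T_{\ell,j}$ for each literal $\ell$ and each $j$:

| State | Probability that $T_{\ell,j}=1$ |
|---|---|
| $s_i$ | $1/2$ |
| $p_{i,k}$ | $0$ if $\ell=z_i$ and $k>j$, or if $\ell=\neg z_i$ and $k<j$; otherwise $1/2$ |
| $w_{C,j',k}$ | $1$ if $\ell\in C$ and $j'=j$; otherwise $0$ |
| $l_k$ | $0$ |

*Decision and reward.* An action is a pair $(a,a')$ with $a\in\{0,\dots,r\}$ and $a'\in\{0,1\}$. Its reward is $\alpha_a(x)+a'\beta(x)$, where $\alpha_0=0$ and the other functions are as follows.

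- The function $\alpha_i$ is $1$ on $s_i$. It is $-1$ on the other selector states and on $p_{i,1},\dots,p_{i,M}$. It is $0$ elsewhere.
- The function $\beta$ is $1$ on win states, $-1$ on loss states, and $0$ elsewhere.

The two components of an action are optimized separately in (7), so $\psi_J=\psi^\alpha_J+\psi^\beta_J$. The two summands depend on disjoint sets of states. By Lemma 1(b),

$$\kappa(\psi_J)=\kappa(\psi^\alpha_J)\,\kappa(\psi^\beta_J). \tag{8}$$

The first factor does not depend on the clauses of $F$.

### 4.2. Sizes of the potentials

The first factor punishes the use of complementary literals before the release tests.

**Lemma 5.** *(a) We have $\kappa(\psi^\alpha_J)\le1+rM$ if $J$ contains all release tests, or if for each $i$ it contains tests of at most one of $z_i$ and $\neg z_i$.*

*(b) If for some $i$ there are $t$ indices $k$ with $T_{z_i,k},T_{\neg z_i,k}\in J$ and $Q_k\notin J$, then $\kappa(\psi^\alpha_J)\ge2^t$.*

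**Proof.** Put $\Delta_{i,y}(b)=\sum_xb(x)P(y|x)\alpha_i(x)$, so that $\psi^\alpha_J=\sum_y(\max_i\Delta_{i,y})_+$. If a release test shows 1 in $y$, all selector states have likelihood zero, and $y$ contributes nothing. Consider the other outcomes $y$.

An outcome $T_{z_i,j}=1$ excludes the states $p_{i,k}$ with $k>j$. An outcome $T_{\neg z_i,j}=1$ excludes those with $k<j$. The indices not excluded in this way form an interval $K_i(y)$, and

$$\Delta_{i,y}(b)=\lambda\Big(\tau_i(b)-\sum_{k\in K_i(y),\;Q_k\notin J}\omega_{i,k}\,b(p_{i,k})\Big),\qquad \tau_i(b)=b(s_i)-\sum_{i'\ne i}b(s_{i'}). \tag{9}$$

Here $\lambda$ has a factor $1/2$ for each literal test in $J$. The weight $\omega_{i,k}$ has a factor 2 for each literal test in $J$ that is surely 0 in state $p_{i,k}$. Neither depends on $y$.

(a) At any $b$, at most one $\tau_i(b)$ is positive. If none is, it is optimal always to choose $a=0$. Otherwise only $a=0$ and that $a=i$ need be considered.

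If all release tests are in $J$, the sum in (9) is empty. In the other case of (a), the intervals $K_i(y)$ all begin at 1 or all end at $M$. In both cases, $\Delta_{i,y}(b)$ is a nonincreasing function of $|K_i(y)|$.

So the following rule is optimal for some threshold: choose $i$ if no release test shows 1 and $|K_i(y)|$ is at most the threshold, and otherwise choose 0. Apart from the rule that always chooses 0, the thresholds $1,\dots,M$ suffice. This leaves at most $1+rM$ rules, each of which gives one linear function.

(b) Set $b$ to zero outside $s_i$ and the $t$ states $p_{i,k}$. Then $\Delta_{i',y}\le0$ for $i'\neq i$. For each of the $t$ indices, take the outcome in which exactly $T_{z_i,k}$ and $T_{\neg z_i,k}$ show 1. It has $K_i(y)=\{k\}$ and contributes
$$\lambda\big(b(s_i)-\omega_{i,k}\,b(p_{i,k})\big)_+.$$
The signs of these $t$ differences can be chosen independently, so the sum of the contributions has $2^t$ regions of linearity. Apply Lemma 1(a) and (c). □

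The second factor punishes the use of release tests before the clauses are satisfied. Call $J$ *covering* if, for every clause $C$ and every $j$, it contains $T_{\ell,j}$ for some $\ell\in C$.

**Lemma 6.** *Let $J$ contain exactly $q$ release tests. Then $\kappa(\psi^\beta_J)=1$ if $J$ is covering, and $\kappa(\psi^\beta_J)=2^{\min(q+1,M)}$ otherwise.*

**Proof.** The tests are deterministic on win and loss states, so $J$ partitions these states into blocks with equal outcomes. The function $\psi^\beta_J$ is the sum, over blocks, of the positive part of the win weight minus the loss weight. By Lemma 1(b), $\kappa(\psi^\beta_J)=2^\mu$, where $\mu$ is the number of blocks that contain both kinds of state.

If $J$ is covering, every win state shows 1 on some literal test in $J$, and no loss state does. So $\mu=0$.

Otherwise, some pair $(C,j)$ is not covered. Then $w_{C,j,k}$ and $l_k$ are in the same block for every $k$. So $\mu$ is the number of blocks that contain a loss state, which is $\min(q+1,M)$. □

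### 4.3. Hardness

**Theorem 2.** *Fix $\varepsilon>0$. For diagnosis diagrams with $N$ table entries, in which zero probabilities are allowed, it is NP-hard to distinguish $\mathrm{OPT}\le N$ from $\mathrm{OPT}\ge2^{N^{1/3-\varepsilon}}$.*

**Proof.** Suppose that $F$ has a satisfying assignment. Eliminate $D$, then the tests of the true literals, then the release tests, then the other tests, and finally $X$.

Lemma 5(a) applies at every step before the last. At each such step, either $q=0$ or $J$ is covering. By (8) and Lemma 6, $\kappa(\psi_J)\le2(1+rM)$ throughout. The tables of the tests alone have $2(2r+1)M$ entries per state of $X$, so the cost is at most $N$.

Now suppose that $F$ is unsatisfiable. In any consistent order, consider the moment just after the $(M/2)$th release test is eliminated. There are three cases.

- The variable $X$ has been eliminated. That step created the joint distribution of at least $M/2$ tests, of size at least $2^{M/2}$.
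- The variable $X$ remains and $J$ is not covering. Then $\kappa(\psi_J)\ge2^{M/2}$ by Lemma 6.
- The variable $X$ remains and $J$ is covering. For each $k$, the set $\{\ell:T_{\ell,k}\in J\}$ meets every clause, and so it contains a complementary pair. Among the $M/2$ indices with $Q_k\notin J$, the same pair occurs at least $M/(2r)$ times. Then $\kappa(\psi_J)\ge2^{M/(2r)}$ by Lemma 5(b).

Hence $\mathrm{OPT}\ge2^{M/(2r)}$. Since $N=O(r(r+m)M^3)$, taking $M$ to be a sufficiently large fixed power of $2(r+m)$ gives $M/(2r)\ge N^{1/3-\varepsilon}$. □

As in Corollary 1, it follows that no solver runs in time polynomial in $N$ and OPT on diagnosis diagrams, unless P = NP.

The zeros are essential to this construction. If every likelihood were positive, then (3) and Lemma 1(a) would make $\kappa(\psi_J)$ nondecreasing in $J$, because a positive rescaling of coordinates preserves $\kappa$.

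### 4.4. Heuristics that monitor sizes

The dynamic heuristics proposed in [1] choose the next variable from the sizes of the potentials created so far. For these, no complexity assumption is needed.

**Definition 3.** A *size-monitoring heuristic* with budget $S$ knows the graph and the number of states of each variable. In a *trial*, it selects any state of the algorithm that it has already reached, and a variable that may be eliminated next. If the resulting potentials have size at most $S$, it reaches the new state and learns their sizes. Otherwise it learns only that the budget was exceeded. It may use randomness and unlimited computation.

**Theorem 3.** *For each $r$, there are $2^r$ diagnosis diagrams with the same graph and state spaces, with $N=O(r^5)$ and $\mathrm{OPT}\le N$, that have the following property. On a uniformly random one of them, a size-monitoring heuristic with budget $S<2^r$ that makes at most $t$ trials completes the elimination with probability at most $t/2^r$.*

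**Proof.** For each assignment $\sigma$ to $z_1,\dots,z_r$, apply the construction with $M=2r$ to the $r$ unit clauses that describe $\sigma$. The proof of Theorem 2 gives the bounds on $N$ and OPT.

We define *default answers* to trials that do not depend on $\sigma$. A trial that eliminates $X$ is said to exceed the budget. Any other trial is answered from (8) and Lemma 6, as if $J$ were not covering.

Fix the random choices of the heuristic and run it against the default answers. Every state it reaches by a trial has $2^{\min(q+1,M)}\le S$, and hence $q+1<r$. So the run does not finish, and every trial leaves more than $r$ release tests uneliminated. In particular, the default answer is correct whenever the trial eliminates $X$.

For any other trial, the default answer can be wrong for $\sigma$ only if $J$ is covering for $\sigma$. This means that $J$ contains all tests of the literals true under $\sigma$. If $J$ is covering for two different assignments, it contains all tests of some complementary pair. Lemma 5(b) then gives $\kappa(\psi_J^\alpha)>S$, and the true and default answers agree that the budget is exceeded.

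Thus each of the at most $t$ default answers is wrong for at most one $\sigma$. For every other $\sigma$, the real run equals the default run and does not finish. Averaging over the random choices completes the proof. □

So to succeed with probability $1/2$ on each of these diagrams, such a heuristic needs a budget or a number of trials that is $2^{\Omega(N^{1/5})}$.

## 5. Discussion

### 5.1. Relationship to earlier work

Generalized variable elimination has since been extended to construct strategy graphs [3]. We know of no earlier lower bound on its ordering problem, apart from the hardness inherited from triangulation [4]. Triangulation cannot produce gaps like ours, given the algorithms of [4,5]. Mauá, de Campos and Zaffalon [10] observed that ordering seems harder for their set-valued elimination algorithm for limited memory influence diagrams, because the sizes of the sets also matter. Our results establish such a difference for the algorithm of [1].

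The hardness of solving POMDPs [12] addresses a different question. It indicates that some diagrams have no good order. Corollary 1 concerns diagrams that do have one.

The closest result in form is due to Atserias and Müller [9], who showed that it is NP-hard to distinguish formulas with short resolution refutations from formulas with only exponentially long ones. We follow that literature in proving a gap and then running a search procedure against a clock. Selecting one occurrence per clause while forbidding complementary pairs is Karp's encoding of satisfiability [11].

### 5.2. Scope and extensions

Our bounds limit what can be gained by choosing the order. They are worst-case bounds for exact pruning, and they leave room for heuristics that work well in particular applications.

They also leave room for other algorithms, since the maximum expected utility of our diagrams is easy to compute directly. The proofs show what such an algorithm would have to change. Section 3 exploits the addition of unrelated utility potentials, followed by pruning over all joint beliefs. Section 4 exploits the expansion of a sum of maxima into an explicit set of linear potentials. It remains open whether some different algorithm can evaluate every influence diagram in time polynomial in its length and OPT.
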